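# A Short Convergence Proof for Distributed Subgradient Methods Under Random Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distributed projected subgradient method of Doan, Maguluri and Romberg, in which the nodes of a network exchange randomly quantized estimates. We give a short proof of its three convergence guarantees: almost sure convergence, the rate $O(k^{-1/4}\ln k)$ for convex objectives, and the rate $O(k^{-1/3})$ for strongly convex objectives. All three follow from one deterministic inequality about a single unquantized step. The proof needs no recursion for the consensus error and no estimate of the projection error. The resulting bounds depend only linearly on the inverse spectral gap.

## 1 Introduction

In this paper, the nodes of a network jointly minimize a sum of convex functions. Each node knows one summand and can send only a fixed number of bits per round to its neighbors. Such problems arise, for example, when sensors or processors fit a common model to data that they cannot pool.

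The basic method for exact communication is the distributed subgradient method [2, 3]. With a fixed deterministic quantizer, it is guaranteed only to reach a neighborhood of the optimum [4]. Exact convergence can be restored when the communication errors have mean zero, by damping the consensus step with a second stepsize. This was done for noisy links in [5, 6], and for quantized, smooth, strongly convex problems in [7].

Our focus is on the results of Doan, Maguluri and Romberg [1] for constrained nonsmooth problems. Their proof derives one recursion for the consensus error and another for the network average, estimates the projection error in each, and then couples the two. The extension in [8] builds on the same two recursions. The work in [9] combines the two errors in one Lyapunov function and obtains a faster rate, but assumes smoothness and strong convexity.

We work instead with the sum of the squared distances from the nodes to a solution. This function is standard [3, 10]. As we recall them, the almost sure arguments of Srivastava and Nedić [6] also use it, together with a negative disagreement term, and we claim no novelty for that idea. The closest calculation to ours is that of Wu, Yin and Dai [11, Proposition 4], who study the unquantized, unconstrained, strongly convex method. They expand this function and absorb the cross terms into the contraction of the mixing matrix, as our Lemma 1 does. To bound objective values, however, both [10] and [11] return to a separate consensus recursion.

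**Main Contributions.** We derive Theorems 1–3 of [1] from a single inequality, by combining two observations.

1. Apart from the noise and the projection, the update is a convex combination of the current point and an ordinary distributed subgradient step. This reading appears in [7]. We use it to remove the second stepsize from the analysis by Jensen's inequality.
2. The ordinary step satisfies the textbook subgradient inequality for a merit function that measures both the worst objective gap among the nodes and their disagreement. Consensus and optimality therefore need no separate treatment.

The rest is the usual centralized argument. The only probabilistic theorem we quote is that a nonnegative supermartingale converges almost surely to a finite limit.

Our hypotheses are no stronger than those of [1], and our bounds imply the explicit bounds printed there, after two necessary corrections. One constant in the convex bound is too small, and the strongly convex bound needs the condition $\beta(0)<1$, which its proof in [1] uses. Appendix B gives the comparison and shows that the uncorrected statements fail.

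### 1.1 Notation and Definitions

**Notation:** Vectors $x_1,\dots,x_n\in\mathbb R^d$ are stored as the rows of a matrix $X$, and $\bar x$ is their mean. We write $\mathbf 1$ for the all-ones vector and $Y=X-\mathbf 1\bar x^T$ for the disagreement matrix. Matrices carry the Frobenius inner product and norm. The Euclidean projection onto a closed convex set $\mathcal X$ is $\mathcal P_{\mathcal X}$, and it is nonexpansive.

**Random Quantization:** Take a box in $\mathbb R^d$ whose $j$-th side carries a uniform grid of spacing $\Delta^j$, and put $\Delta=\sum_j\Delta^j$. The quantizer $\mathcal Q$ rounds each coordinate at random to one of the two adjacent grid points, with the probabilities that preserve its mean [12]. The $j$-th error has variance at most $(\Delta^j)^2/4$, so

$$\mathbb E[\mathcal Q(x)]=x,\qquad \mathbb E\|\mathcal Q(x)-x\|^2\le \Delta^2/4. \tag{1}$$

## 2 Problem Formulation

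Let $\mathcal X$ be a nonempty compact convex subset of the box. The $n\ge2$ nodes of a connected undirected graph wish to solve

$$\min_{x\in\mathcal X}\ f(x)=\sum_{i=1}^n f_i(x). \tag{2}$$

We write $f^*$ for the optimal value and $\mathcal X^*$ for the solution set.

Each $f_i$ is convex, and node $i$ evaluates a measurable subgradient selection $g_i$. As in [1], $\|g_i\|\le L_i$ on $\mathcal X$, where $L_i>0$. Hence $f_i$ is $L_i$-Lipschitz on $\mathcal X$. We put $L=\sum_iL_i$.

To treat the convex and strongly convex cases together, fix $\mu\ge0$ such that

$$f_i(x')\ge f_i(x)+g_i(x)^T(x'-x)+\frac\mu2\|x'-x\|^2\qquad\text{for all } i \text{ and all } x,x'\in\mathcal X. \tag{3}$$

The convex case is $\mu=0$. We write $X\in\mathcal X^n$ when every row of $X$ lies in $\mathcal X$. The matrix $G=G(X)$ with rows $g_i(x_i)^T$ then satisfies $\|G\|\le L$.

## 3 The Distributed Subgradient Method Under Random Quantization

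The nodes combine their messages using weights $A=(a_{ij})$.

**Assumption 1.** The matrix $A$ is doubly stochastic, irreducible and aperiodic, and its positive entries are exactly those indexed by edges of the graph (loops allowed).

Let $\sigma_2$ be the second largest singular value of $A$, and put $\delta=1-\sigma_2$. The matrix $A^TA$ has the zero pattern of $A^2$ and is therefore irreducible. By the Perron–Frobenius theorem, $0<\delta\le1$ and

$$\|AZ\|\le\|Z\|\ \text{ for all } Z,\qquad \|AZ\|\le\sigma_2\|Z\|\ \text{ if }\mathbf 1^TZ=0. \tag{4}$$

**Algorithm 1** ([1]). Start from any $X(0)\in\mathcal X^n$. At time $k$, node $i$ draws $q_i(k)=\mathcal Q(x_i(k))$ with fresh randomness, sends it to its neighbors, and sets

$$x_i(k+1)=\mathcal P_{\mathcal X}\Big[(1-\beta(k))x_i(k)+\beta(k)\sum_{j}a_{ij}q_j(k)-\alpha(k)g_i(x_i(k))\Big].$$

The stepsizes $\alpha(k)\ge0$ and $\beta(k)>0$ are deterministic.

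### 3.1 The Role of the Ratio $\alpha(k)/\beta(k)$

Suppress the index $k$, let $E$ have rows $(q_i-x_i)^T$, and put $\gamma=\alpha/\beta$. The matrix whose rows are projected in Algorithm 1 is

$$(1-\beta)X+\beta\,(AX-\gamma G)+\beta AE. \tag{5}$$

Here $AX-\gamma G$ is one unquantized distributed subgradient step with stepsize $\gamma$. Such a step costs an error of order $\gamma^2$, and it is taken with weight $\beta$. This explains the quantity $\beta\gamma^2=\alpha^2/\beta$ that appears below.

## 4 Convergence Results

Assumption 1 and the setting of Section 2 are in force throughout. For $X\in\mathcal X^n$, define the merit function

$$h(X)=\max_{\ell}f(x_\ell)-f^*+\frac L2\|Y\|.$$

It is continuous and nonnegative. It vanishes exactly when all rows of $X$ equal one solution of (2), and it dominates $f(x_i)-f^*$ for every node $i$.

Given $x^*\in\mathcal X^*$, we write

$$V(k)=\sum_{i=1}^n\|x_i(k)-x^*\|^2,\qquad h(k)=h(X(k)).$$

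Let $\mathcal F_k$ be generated by $X(0)$ and the quantized values drawn strictly before time $k$.

### 4.1 Preliminaries

The first lemma involves no randomness and no iteration. Both lemmas are proved in full in Appendix A.

**Lemma 1.** *Let $X\in\mathcal X^n$, $x^*\in\mathcal X^*$, $U=X-\mathbf 1x^{*T}$ and $\gamma\ge0$. Then*

$$\|AU-\gamma G\|^2\le(1-\mu\gamma)\|U\|^2-2\gamma h(X)+\frac{17L^2\gamma^2}{\delta}.$$

*Sketch of Proof.* Mixing gains $\delta\|Y\|^2$, while disagreement costs at most $8\gamma L\|Y\|$. The cost minus the gain is bounded independently of $Y$.

Inserting this into (5) gives the only recursion we need.

**Lemma 2.** *If $\beta(k)\le1$, then for every $x^*\in\mathcal X^*$,*

$$\mathbb E[V(k+1)\mid\mathcal F_k]\le(1-\mu\alpha(k))V(k)-2\alpha(k)h(k)+w(k), \tag{6}$$

*where*

$$w(k)=\frac{17L^2}{\delta}\,\frac{\alpha^2(k)}{\beta(k)}+\frac{n\Delta^2}{4}\,\beta^2(k).$$

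### 4.2 Convergence Results for Convex Functions

We begin with almost sure convergence. The three theorems are proved in Section 5.

**Theorem 1.** *Suppose that*

$$\sum_k\alpha(k)=\infty,\qquad\sum_k\beta^2(k)<\infty,\qquad\sum_k\frac{\alpha^2(k)}{\beta(k)}<\infty.$$

*Then, almost surely, there is a solution $\tilde x$ of (2) such that $x_i(k)\to\tilde x$ for every $i$.*

These conditions are among those of [1, Theorem 1]. We do not need the stepsizes to be monotone.

**Theorem 2.** *Let $\alpha(k)=(k+2)^{-3/4}$ and $\beta(k)=(k+2)^{-1/2}$, and put*

$$S(k)=\sum_{t=0}^k\alpha(t),\qquad z_i(k)=\frac1{S(k)}\sum_{t=0}^k\alpha(t)x_i(t),\qquad C_1=\frac{17L^2}{\delta}+\frac{n\Delta^2}4.$$

*Then for all $i$, all $k\ge0$ and all $x^*\in\mathcal X^*$,*

$$\mathbb E f(z_i(k))-f^*\le\frac{\mathbb EV(0)+C_1\ln(k+2)}{2S(k)}\le\frac{\mathbb EV(0)+\frac12C_1(1+\ln(k+2))}{(k+1)^{1/4}}. \tag{7}$$

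### 4.3 Convergence Results for Strongly Convex Functions

**Theorem 3.** *Suppose that (3) holds with $\mu>0$, and let $x^*$ be the solution of (2). Let $\alpha(k)=a/(k+2)$ and $\beta(k)=b/(k+2)^{2/3}$, where $a\ge1/\mu$ and $b>0$. Let $m\ge0$ be the first index with $\beta(m)\le1$, and put*

$$z_i(k)=\frac1{k+1}\sum_{t=0}^kx_i(t),\qquad D=\frac{2L}{n\mu},\qquad C_2=\frac{17L^2a^2}{\delta b}+\frac{n\Delta^2b^2}4.$$

*Then for all $i$ and all $k\ge0$,*

$$\mathbb E\|z_i(k)-x^*\|^2\le\frac{(2m+1)D^2}{k+1}+\frac{3C_2}{2an\mu}\,\frac1{(k+2)^{1/3}}. \tag{8}$$

The restriction $b\ge1/\delta$ of [1, Theorem 3] is not needed.

## 5 Proofs of Main Results

### 5.1 Proof of Theorem 1

We use the standard stochastic quasi-Fejér argument; see [13, 14]. The hypotheses give $\sum_kw(k)<\infty$, and $\beta(k)\le1$ for all $k$ from some index $m$ on. By (6), for each $x^*\in\mathcal X^*$ the sequence

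$$V(k)+2\sum_{t=m}^{k-1}\alpha(t)h(t)+\sum_{t\ge k}w(t),\qquad k\ge m,$$

is a nonnegative supermartingale, so it has a finite limit almost surely. Its middle term is nondecreasing and its last term tends to zero. Hence, almost surely, $\sum_t\alpha(t)h(t)<\infty$ and $V(k)$ converges.

Fix an outcome for which this holds for every $x^*$ in a countable dense subset of $\mathcal X^*$. Since $\sum_t\alpha(t)=\infty$, we have $\liminf_k h(k)=0$. By compactness, a subsequence of $X(k)$ converges to a zero of $h$, that is, to $\mathbf 1\tilde x^T$ with $\tilde x\in\mathcal X^*$.

For $x^*$ in the dense subset, the limit of $\|X(k)-\mathbf 1x^{*T}\|$ can be computed along this subsequence, and equals $\sqrt n\|\tilde x-x^*\|$. The triangle inequality gives

$$\limsup_k\|X(k)-\mathbf 1\tilde x^T\|\le2\sqrt n\,\|\tilde x-x^*\|.$$

Letting $x^*\to\tilde x$ completes the proof. ∎

### 5.2 Proof of Theorem 2

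Here $w(t)=C_1/(t+2)$. By the convexity of $f$, and then by summing the expectations of (6),

$$2S(k)\big(\mathbb Ef(z_i(k))-f^*\big)\le2\sum_{t=0}^k\alpha(t)\,\mathbb Eh(t)\le\mathbb EV(0)+C_1\ln(k+2).$$

This is the first inequality in (7). The second follows from

$$S(k)\ge(k+1)\alpha(k)\ge\frac{k+1}{k+2}(k+1)^{1/4},\qquad \frac{k+2}{k+1}\le2,\qquad\frac{k+2}{k+1}\ln(k+2)\le1+\ln(k+2).\qquad ∎$$

### 5.3 Proof of Theorem 3

By (3), $f$ is $n\mu$-strongly convex on $\mathcal X$. Since $x^*$ minimizes it there,

$$\frac{n\mu}2\|x-x^*\|^2\le f(x)-f^*\le L\|x-x^*\|\qquad\text{for all }x\in\mathcal X.$$

Consequently $\|x_i(t)-x^*\|\le D$ and $2h(t)\ge n\mu\|x_i(t)-x^*\|^2$.

For $t\ge m$, multiply (6) by $t+2$, take expectations, and use $a\mu\ge1$:

$$an\mu\,\mathbb E\|x_i(t)-x^*\|^2\le(t+1)\mathbb EV(t)-(t+2)\mathbb EV(t+1)+C_2(t+2)^{-1/3}.$$

Sum over $m\le t\le k$, using $V(m)\le nD^2$ and $an\mu\ge n$. Bounding each term with $t<m$ by $D^2$, we obtain

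$$\sum_{t=0}^k\mathbb E\|x_i(t)-x^*\|^2\le(2m+1)D^2+\frac{C_2}{an\mu}\sum_{t=0}^k(t+2)^{-1/3}.$$

The last sum is at most $\frac32\big((k+2)^{2/3}-1\big)\le\frac32(k+1)(k+2)^{-1/3}$. Dividing by $k+1$ and applying Jensen's inequality gives (8). ∎

## 6 Concluding Remarks

Once the update is written as (5), Algorithm 1 can be analyzed like a centralized stochastic subgradient method with merit function $h$. The network enters only through double stochasticity and (4), and the quantizer only through (1). The same proofs therefore apply to a deterministic sequence of doubly stochastic matrices with a common bound $\sigma_2<1$, and to any conditionally unbiased transmission noise of bounded variance. We have not addressed whether the exponents $1/4$ and $1/3$ are optimal.

## References

[1] T. T. Doan, S. T. Maguluri and J. Romberg. Distributed stochastic approximation for solving network optimization problems under random quantization. arXiv:1810.11568, 2018. Our comparisons refer to this version. See also their article in *IEEE Trans. Automat. Control* 66 (2021), 4469–4484.

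[2] A. Nedić and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Trans. Automat. Control* 54, 2009.

[3] A. Nedić, A. Ozdaglar and P. A. Parrilo. Constrained consensus and optimization in multi-agent networks. *IEEE Trans. Automat. Control* 55, 2010.

[4] A. Nedić, A. Olshevsky, A. Ozdaglar and J. N. Tsitsiklis. Distributed subgradient methods and quantization effects. arXiv:0803.1202, 2008.

[5] K. Srivastava, A. Nedić and D. M. Stipanović. Distributed constrained optimization over noisy networks. *IEEE Conference on Decision and Control*, 2010.

[6] K. Srivastava and A. Nedić. Distributed asynchronous constrained stochastic optimization. *IEEE J. Sel. Topics Signal Process.* 5, 2011.

[7] A. Reisizadeh, A. Mokhtari, H. Hassani and R. Pedarsani. An exact quantized decentralized gradient descent algorithm. arXiv:1806.11536, 2018.

[8] Z. Xia, J. Du and Y. Ren. Convergence theory of generalized distributed subgradient method with random quantization. arXiv:2207.10969, 2022.

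[9] M. M. Vasconcelos, T. T. Doan and U. Mitra. Improved convergence rate for a distributed two-time-scale gradient method under random quantization. *IEEE Conference on Decision and Control*, 2021.

[10] H. Wu, C. Yin, Y. Dai and L. Wang. Optimal last-iterate rates for the projected decentralized stochastic subgradient method. arXiv:2611.11992, 2026.

[11] H. Wu, C. Yin and Y. Dai. Full-space last-iterate convergence and residual taming for decentralized stochastic subgradient methods. arXiv:2612.01916, 2026.

[12] T. C. Aysal, M. J. Coates and M. G. Rabbat. Distributed average consensus with dithered quantization. *IEEE Trans. Signal Process.* 56, 2008.

[13] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, Academic Press, 1971.

[14] P. L. Combettes and J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM J. Optim.* 25, 2015.

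## A Proofs of Results in Section 4.1

### A.1 Proof of Lemma 1

Put $y=\|Y\|$ and write $U=\mathbf 1(\bar x-x^*)^T+Y$. The first summand is fixed by $A$ and is orthogonal to both $Y$ and $AY$. Hence (4) and $1-\sigma_2^2\ge\delta$ give

$$\|AU\|^2\le\|U\|^2-\delta y^2,\qquad\|AU-U\|=\|AY-Y\|\le2y.$$

Let $\ell$ attain the maximum in $h(X)$. Any two rows of $X$ differ by at most $\sqrt2\,y\le\frac32y$ in norm, so

$$\sum_if_i(x_i)-f^*\ge f(x_\ell)-f^*-\tfrac32Ly=h(X)-2Ly.$$

Using $\|G\|\le L$, and then (3) with $x=x_i$ and $x'=x^*$, we get

$$\langle G,AU\rangle\ge\langle G,U\rangle-2Ly\ge h(X)+\frac\mu2\|U\|^2-4Ly.$$

Expanding the square now yields

$$\|AU-\gamma G\|^2\le(1-\mu\gamma)\|U\|^2-2\gamma h(X)+\big(8\gamma Ly-\delta y^2\big)+\gamma^2L^2.$$

The term in parentheses is at most $16\gamma^2L^2/\delta$ for every $y$, and $\gamma^2L^2\le\gamma^2L^2/\delta$. ∎

### A.2 Proof of Lemma 2

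Suppress the index $k$ and let $U=X-\mathbf 1x^{*T}$. The projection is nonexpansive and fixes $x^*$, and $A\mathbf 1=\mathbf 1$. So (5) gives

$$V(k+1)\le\|(1-\beta)U+\beta(AU-\gamma G)+\beta AE\|^2.$$

Given $\mathcal F_k$, only $E$ is random. By (1) and (4), $AE$ has conditional mean zero and conditional second moment at most $n\Delta^2/4$. The convexity of $\|\cdot\|^2$ therefore gives

$$\mathbb E[V(k+1)\mid\mathcal F_k]\le(1-\beta)\|U\|^2+\beta\|AU-\gamma G\|^2+\frac{n\Delta^2}4\beta^2.$$

Apply Lemma 1 and substitute $\gamma=\alpha/\beta$. ∎

## B Comparison With the Bounds Printed in [1]

This appendix only compares constants. None of the proofs above depends on it.

### B.1 The Convex Case

Let $r(0)=\|\bar x(0)-x^*\|^2$, so that $V(0)=nr(0)+\|Y(0)\|^2$. The bound in [1, Eq. (24)] is $B(k)/(k+1)^{1/4}$, where

$$B(k)=\frac{n\mathbb Er(0)}8+\frac{n\mathbb E\|Y(0)\|^2}{2\delta}+16L^2+\Big(\frac{9nL^2}{2\delta^2}+\frac{5n^2\Delta^2}8\Big)(1+\ln(k+2)).$$

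Since $n\ge2$ and $\delta\le1$, a term-by-term comparison gives two conclusions.

- The last expression in (7) is at most the printed bound, once $n\mathbb Er(0)/8$ is replaced by $n\mathbb Er(0)$.
- The middle expression in (7) is at most $4B(k)/S(k)$, with $B(k)$ unchanged. This is asymptotically equal to the printed bound, because $S(k)\sim4k^{1/4}$.

Some correction is necessary. The proof in [1] uses $S(k)\ge4(k+2)^{1/4}$, whereas in fact

$$S(k)\le4(k+2)^{1/4}-4\le4(k+1)^{1/4}-3.$$

For a counterexample, fix a network and a horizon $k$. Take $\mathcal X=[0,1]$, $f_i(x)=x/S(k)$ and $x_i(0)=1$. Without quantization, $x_i(t)=1-\sum_{s<t}\alpha(s)/S(k)$ for $t\le k$. Since $\sum_{s<t\le k}\alpha(s)\alpha(t)\le S(k)^2/2$, we get $z_i(k)\ge\frac12$, and so

$$f(z_i(k))-f^*\ge\frac n{2S(k)}\ge\frac{n}{8(k+1)^{1/4}}+\frac{3n}{32(k+1)^{1/2}}.$$

Quantization changes $x_i(t)$ by at most $t\Delta$. Moreover, $r(0)=1$, $Y(0)=0$ and $L=n/S(k)$. As $\Delta\to0$, the printed bound thus tends to

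$$\frac n{8(k+1)^{1/4}}+O(k^{-3/4}\ln k).$$

It is violated when $k$ is large and $\Delta$ is then chosen small enough.

### B.2 The Strongly Convex Case

Put $\alpha_0=\alpha(0)=a/2$ and $\beta_0=\beta(0)=2^{-2/3}b$. After discarding nonnegative terms, the bound in [1, Eq. (26)] is

$$\frac{6L^2\alpha_0^2(1+\ln(k+2))}{(1-\beta_0)(k+2)}+\Big(n\Delta^2\beta_0^2+\frac{4L^2\alpha_0^2}{\beta_0\mu}+\frac{27nL^2\alpha_0}{\beta_0\delta^3}\Big)\frac1{(k+2)^{1/3}}. \tag{9}$$

Suppose first that $\beta_0<1$, as required by [1, Lemma 3], on which that bound rests. Then $m=0$ and $D^2\le4L^2\alpha_0^2$. The first term of (8) is at most $8L^2\alpha_0^2/(k+2)$, which is below the first term of (9) because $6(1+\ln2)>8$.

For the second term, $a\mu\ge1$ and $n\ge2$ give

$$\frac{3C_2}{2an\mu}\le\Delta^2\beta_0^2+\frac{17L^2\alpha_0}{\beta_0\mu\delta}.$$

By the arithmetic–geometric mean inequality,

$$\frac{4\alpha_0}\mu+\frac{27n}{\delta^3}\ge\frac2{\mu^2}+\frac{54}{\delta^2}\ge\frac{20}{\mu\delta}.$$

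Hence (8) implies the printed bound for every $k\ge0$.

The statement in [1] also allows $\beta_0\ge1$. Its bound is undefined at $\beta_0=1$. It cannot hold in general for $\beta_0>1$, since it tends to $-\infty$ as $\beta_0\downarrow1$, and this limit is compatible with $b\ge1/\delta$ whenever $\delta\ge2^{-2/3}$.

Theorem 3 covers all these values of $\beta_0$. The comparison of the coefficients of $(k+2)^{-1/3}$ is strict and does not use $\beta_0<1$. So for $\beta_0>1$, (8) still implies the printed bound for all sufficiently large $k$.
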